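# Large Deviations Performance of Horizon-Free Predictors at Several Loss Levels: The Worst-Case Price of Finite Memory Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors for finite-alphabet, irreducible, aperiodic Markov sources are compared through the exponents of their excess-loss probabilities at several loss levels simultaneously. The predictors may be time-varying, but do not know the horizon. It is shown that any finite exponents attained with unrestricted memory at $m\ge2$ levels are attained with finite memory after division by any constant larger than $4\cos^2(\pi/(m+1))$. This constant is sharp, already for binary memoryless sources with suitable loss functions, and even if the memory may grow sublinearly with time. The worst-case price of finite memory is therefore a factor of 1 for two levels, 2 for three levels, and 4 for the entire exponent function. No such constant exists, even for two levels, if the memory size is fixed in advance or if the horizon is known.

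## 1 Introduction

Consider a predictor that runs on a Markov source for an indefinite time, and whose user cares about more than one level of cumulative loss. A moderate excess should be unlikely, and a severe one should be far more unlikely. For a single level, Sabbag and Merhav [1] showed that, among finite-memory predictors, memory beyond the Markov order does not improve the large deviations (LD) exponent. Their design, however, is tuned to that level. What is memory worth when one predictor has to serve several levels?

Earlier LD analyses of prediction [2] and of zero-delay coding [3] assess one level at a time, as does the duality between LD control and risk-sensitive control [4], [5]. Simultaneous probability constraints on long-run averages have been studied for Markov decision processes, where finite-state strategies come arbitrarily close to general ones [6], but those constraints do not involve exponents. The LD behavior of a process steered by its own running average is studied in [7], for a given steering rule.

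In this work, we find the exact worst-case factor by which unrestricted memory improves on finite memory at $m$ levels. It is $4\cos^2(\pi/(m+1))$, whatever the alphabet sizes. As in [1], memory means a window of recent source symbols. The reason for the gap is geometric. A short window confines the exponent function below a convex curve, whereas tracking the accumulated loss can produce a staircase.

The four lemmas that reduce the problem to geometry adapt known techniques, and we claim no novelty for them. They use the risk-sensitive optimality equation [4], the test-function method for Hamilton–Jacobi equations [8], the block decomposition of [1], and extremal aiming [9]. The contribution is the sharp comparison in Sections 3.3 and 3.4, where the constant arises from a chain sequence in the sense of Wall [10].

## 2 Notations and Conventions

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary, irreducible, aperiodic, first-order Markov source over a finite alphabet $\mathcal X$, with transition probabilities $\Pi(a|b)$. Fix $r$ and $\kappa>0$ such that all entries of $\Pi^r$ are at least $\kappa$. We write $X_s^t=(X_s,\dots,X_t)$, and $\mathcal G_t$ for the $\sigma$-field generated by the source up to time $t$. The prediction alphabet $\hat{\mathcal X}$ is finite, and the loss function $\rho:\mathcal X\times\hat{\mathcal X}\to\mathbb R_+$ has maximum $d_{\max}$.

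A *predictor* is a sequence $F=\{F_t\}_{t\ge1}$ of functions $F_t:\mathcal X^{k_t}\to\hat{\mathcal X}$, with arbitrary window lengths $k_t\ge1$. Its cumulative loss is
$$S_n=\sum_{t=1}^n\rho\big(X_t,F_t(X_{t-k_t}^{t-1})\big).$$
It has *memory size $k$* if $k_t\le k$ for all $t$, *finite memory* if this holds for some $k$, and *sublinear memory* if $k_t=o(t)$.

The same predictor is used for every $n$. In Lemma 3 and Theorem 2 we also consider *horizon-dependent predictors*, for which $S_n$ is the loss of a predictor chosen according to $n$. For these, sublinear memory means that all the windows have length $o(n)$, uniformly.

For $f:\mathcal X\to\hat{\mathcal X}$ and $\xi\ge0$, let $\Pi_\xi(f)$ be the matrix with $(b,a)$ entry $\Pi(a|b)e^{\xi\rho(a,f(b))}$. With $\lambda(\cdot)$ denoting the Perron–Frobenius eigenvalue, define the continuous function
$$\Lambda(\xi)=\min_f\ln\lambda\big(\Pi_\xi(f)\big),$$
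and let $f_\xi$ be a minimizer. Note that $0\le\Lambda(\xi)\le\xi d_{\max}$.

A *profile* is a nondecreasing, left-continuous (hence lower semicontinuous) function $I:\mathbb R\to[0,\infty]$ that vanishes on $(-\infty,0]$. Its conjugate is $I^*(\xi)=\sup_u[\xi u-I(u)]$. A convex profile satisfies $I(d)=\sup_{\xi\ge0}[\xi d-I^*(\xi)]$.

## 3 Prediction Exponents at Several Loss Levels

The *exponent function* of a predictor $F$ is
$$J_F(d)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\Big[-\frac1n\ln\Pr\{S_n\ge n(d-\delta)\}\Big].$$
The lower limit makes the guarantee hold for all large $n$, and the limit in $\delta$ only fixes the values at jumps. Thus $J_F$ is a profile, infinite beyond $d_{\max}$. Given levels $d_1<\dots<d_m$, we say that $F$ *attains* $e\in[0,\infty)^m$ if $J_F(d_j)\ge e_j$ for all $j$. Put
$$\alpha_m=4\cos^2\frac{\pi}{m+1},$$
so that $\alpha_2=1$, $\alpha_3=2$, $\alpha_4=(3+\sqrt5)/2$, $\alpha_5=3$, and $\alpha_m\uparrow4$.

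**Theorem 1.** *Let $m\ge2$.*

*(i) (Direct part.) For every source, loss function and $m$ levels, if some predictor attains $e$, then for every $\alpha>\alpha_m$ some finite-memory predictor attains $e/\alpha$.*

*(ii) (Converse part.) For every $0<\alpha<\alpha_m$ there are a binary memoryless source, a loss function with $|\hat{\mathcal X}|=m$, $m$ levels, and a vector $e$ attained by some predictor, such that no predictor with sublinear memory attains $e/\alpha$.*

**Corollary 1.** *For every predictor $F$ there are finite-memory predictors $G_1,G_2,\dots$ such that*
$$\liminf_{i\to\infty}J_{G_i}(d)\ge\tfrac14J_F(d)\qquad\text{for all }d.$$
*No constant larger than $1/4$ is valid for all sources and loss functions.*

*Proof.* Enumerate the rationals. Obtain $G_i$ by applying part (i), with $\alpha=4$, to the first $i+1$ of them and to the targets $\min\{J_F(d),i\}$. This gives the inequality at rational levels, and monotonicity and left continuity extend it to all levels. Sharpness follows from part (ii) with $m$ large. ∎

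We first derive constraints on exponent functions, and then give a procedure for designing predictors. The two parts of Theorem 1 are proved afterwards.

### 3.1 Bounds on the Exponent Function

**Lemma 1.** *Let $K_\xi=\kappa^{-1}e^{\xi rd_{\max}}$. For every predictor, $\xi\ge0$, $t\ge0$ and $\ell\ge1$,*
$$\mathbb E\big[e^{\xi(S_{t+\ell}-S_t)}\,\big|\,\mathcal G_t\big]\ge K_\xi^{-1}e^{\ell\Lambda(\xi)}.$$
*If $f_\xi$ is used at times $t+1,\dots,t+\ell$, the left-hand side is at most $K_\xi e^{\ell\Lambda(\xi)}$. Moreover, $\Lambda(\xi)/\xi$ is nondecreasing on $(0,\infty)$.*

*Proof.* Let $g$ be a positive right Perron vector of $\Pi_\xi(f_\xi)$. For all $b$ and $\hat x$,
$$\sum_a\Pi(a|b)e^{\xi\rho(a,\hat x)}g(a)\ge e^{\Lambda(\xi)}g(b),\tag{3.1}$$
with equality for $\hat x=f_\xi(b)$. Otherwise, changing $f_\xi$ at $b$ would give an irreducible matrix $A$ with $Ag\le e^{\Lambda(\xi)}g$, strictly in one coordinate. Multiplying by the left Perron vector of $A$ would then give $\lambda(A)<e^{\Lambda(\xi)}$.

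The entries of $\Pi_\xi(f_\xi)^r$ lie in $[\kappa,e^{\xi rd_{\max}}]$, so $\max g/\min g\le K_\xi$. Iterating (3.1) gives both bounds.

Finally, for $0<\tau<1$, apply the inequality $\mathbb Ee^{\tau\xi S_n}\le(\mathbb Ee^{\xi S_n})^\tau$ to the predictor $f_\xi$. The two bounds give $\Lambda(\tau\xi)\le\tau\Lambda(\xi)$. ∎

The bounds also hold when $\xi$ is a function of $S_t$, by conditioning on its value.

**Lemma 2.** *Let $I=J_F$ for an arbitrary predictor $F$, and let $\xi>0$. If $y$ is a local minimizer of $I(u)-\xi u$ and $I(y)<\infty$, then*
$$I(y)\le\xi y-\Lambda(\xi).\tag{3.2}$$

*Proof.* Let $\phi(u)=I(y)+\xi(u-y)-b(u-y)^2$ up to the vertex of this parabola, and let $\phi$ be constant thereafter. Since $I$ is nonnegative and nondecreasing, we have $\phi(u)<I(u)$ for all $u\ne y$ when $b$ is large.

Put $M_n=\mathbb Ee^{n\phi(S_n/n)}$. Covering a closed set $V\subset[0,d_{\max}]$ by finitely many short intervals gives
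$$\limsup_n\frac1n\ln\mathbb E\big[e^{n\phi(S_n/n)};\,S_n/n\in V\big]\le\max_V(\phi-I).\tag{3.3}$$
Also, $M_n\ge e^{n\phi(y-\delta)}\Pr\{S_n\ge n(y-\delta)\}$ for every $\delta>0$. These two facts show that
$$\limsup_n\frac1n\ln M_n=0.\tag{3.4}$$

Suppose that (3.2) fails. Then there are $\gamma>0$ and an open interval $U\ni y$ on which
$$\phi(u)-u\phi'(u)+\Lambda(\phi'(u))\ge\gamma,\qquad\phi'(u)\le2\xi.$$
By (3.3), for some $\eta>0$ and all large $n$, the event $S_n/n\notin U$ contributes at most $e^{-\eta n}$ to $M_n$.

Writing $u=S_n/n$ and $Z=S_{n+\ell}-S_n$, Taylor's formula gives
$$(n+\ell)\,\phi\Big(\frac{S_{n+\ell}}{n+\ell}\Big)\ge(n+\ell)\phi(u)+\phi'(u)(Z-\ell u)-\frac{b\ell^2d_{\max}^2}{n}.$$
Fix $\ell$ with $e^{\gamma\ell}\ge8K_{2\xi}$. Applying Lemma 1 on the event $u\in U$, we obtain
$$M_{n+\ell}\ge4\,(M_n-e^{-\eta n})$$
for all large $n$. By (3.4), there are arbitrarily large $n$ with $M_n\ge2e^{-\eta n}$. For such an $n$, induction gives $M_{n+j\ell}\ge2^jM_n$ for all $j$, contradicting (3.4). ∎

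**Lemma 3.** *Let $G$ have sublinear memory; it may be horizon-dependent. Then there is a convex profile $C\ge J_G$, infinite beyond $d_{\max}$, such that $C^*\ge\Lambda$ on $[0,\infty)$.*

*Proof.* Let $k=o(n)$ be the longest window used up to time $n$, and put $q=\lceil\sqrt{n(k+r)}\,\rceil$. Form $N=\lfloor n/q\rfloor$ consecutive blocks of length $q$. Let $Z_j$ be the loss in block $j$, omitting its first $k+r$ time instants. Then
$$0\le S_n-\sum_jZ_j\le o(n).$$

The variable $Z_j$ depends only on the last $q-r$ symbols of block $j$. The entries of $\Pi^{r+1}$ and the stationary probabilities all lie in $[\kappa,1]$. Hence the joint law of the $Z_j$ is within factors $\kappa^{\pm N}=e^{o(n)}$ of the product of its marginals.

Let $T_n$ be their sum under the product law, and put $M_n(\xi)=n^{-1}\ln\mathbb Ee^{\xi T_n}$. These functions are convex and $d_{\max}$-Lipschitz. Along a subsequence, to which we now restrict $n$, they converge locally uniformly to a convex function $M$. Lemma 1 gives $\Lambda(\xi)\le M(\xi)\le\xi d_{\max}$ for $\xi\ge0$. Define
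$$C(d)=\sup_{\xi\ge0}[\xi d-M(\xi)],$$
so that $C^*=M$ on $[0,\infty)$. It remains to show that $J_G\le C$.

Fix $d$ with $C(d)<\infty$, $\delta>0$, and $R>C(d)/\delta$. Let $\xi_n$ maximize $\xi(d-\delta)-M_n(\xi)$ over $[0,R]$. The value at $R$ is eventually negative, so $\xi_n<R$. Thus $M_n'(\xi_n)\ge d-\delta$, with equality unless $\xi_n=0$.

Under exponential tilting by $\xi_n$, the summands remain independent, and $T_n$ has mean $nM_n'(\xi_n)$ and variance at most $Nq^2d_{\max}^2=o(n^2)$. Chebyshev's inequality and a change of measure give
$$\Pr\{T_n\ge n(d-2\delta)\}\ge e^{-n[\xi_n(d-\delta)-M_n(\xi_n)]-o(n)}\ge e^{-nC(d)-o(n)}.$$
The same bound holds for $S_n$, and we let $\delta\downarrow0$. ∎

### 3.2 Predictor Design

Call $\xi$ a *lower slope* of a profile $I$ at $y$ if $I(y)<\infty$ and, for some $b$ and all $u$ near $y$,
$$I(u)\ge I(y)+\xi(u-y)-b(u-y)^2.$$
Lower slopes are nonnegative. Call $I$ *admissible* if (3.2) holds whenever $\xi$ is a lower slope at $y$.

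For $\xi>0$, condition (3.2) says that the line of slope $\xi$ through $(y,I(y))$ has its zero at or to the right of $\Lambda(\xi)/\xi$. A convex profile with $I^*\ge\Lambda$ on $[0,\infty)$ is admissible, because its lower slopes satisfy $\xi y-I(y)=I^*(\xi)$.

**Lemma 4.** *Let $I$ be an admissible profile.*

*(i) There is a predictor $F$ with $J_F\ge I$.*

*(ii) If $I$ is convex, there are predictors $G_k$ of memory size $k$ with $\liminf_kJ_{G_k}(d)\ge I(d)$ for every $d$.*

**Procedure description:** For $t\ge1$ and $0\le s\le td_{\max}$, define
$$W_t(s)=\min_y\Big\{tI(y)+\frac{(s-ty)^2}{2t^{3/4}}\Big\}.\tag{3.5}$$
Make the first prediction arbitrarily. At each time $t=j^2$, $j\ge1$:

1. Find a minimizer $y$ in (3.5) for $s=S_t$, and set $\xi=(S_t-ty)/t^{3/4}$.
2. Use $f_\xi$ at times $j^2+1,\dots,(j+1)^2$.

*Proof of Lemma 4.* The minimizer lies in $[0,S_t/t]$, so $0\le\xi\le d_{\max}t^{1/4}$. Expanding the square in (3.5) shows that $\xi$ is a lower slope at $y$.

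Let $\ell\le2j+1$ and $Z=S_{t+\ell}-S_t$. Using the same $y$ in the definition of $W_{t+\ell}$, and then admissibility, we get
$$\begin{aligned}W_{t+\ell}(S_{t+\ell})&\le W_t(S_t)+\ell I(y)+\xi(Z-\ell y)+\frac{(Z-\ell y)^2}{2t^{3/4}}\\&\le W_t(S_t)+\xi Z-\ell\Lambda(\xi)+O(t^{1/4}).\end{aligned}$$
Since $\ln K_\xi=O(t^{1/4})$, Lemma 1 shows that each stage multiplies the expectation of $e^W$ by at most $e^{O(t^{1/4})}$. There are at most $\sqrt n$ stages up to time $n$, and $W_1\le d_{\max}^2/2$. Hence, for a constant $c$,
$$\mathbb E\big[e^{W_n(S_n)}\,\big|\,\mathcal G_0\big]\le e^{cn^{3/4}}.\tag{3.6}$$
If $s\ge n(d-\delta)$, then $W_n(s)\ge\min\{nI(d-2\delta),\,\delta^2n^{5/4}/2\}$. Markov's inequality and left continuity prove (i).

For (ii), let $G_k$ restart the procedure every $k$ symbols. It has memory size $k$. By (3.5),
$$\xi s-W_k(s)\le kI^*(\xi)+\xi^2k^{3/4}/2\qquad\text{for all }\xi\ge0.$$
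Applying (3.6) to each block, and then the Chernoff bound, yields
$$J_{G_k}(d)\ge\xi d-I^*(\xi)-(c+\xi^2/2)k^{-1/4}.$$
Let $k\to\infty$ and take the supremum over $\xi$. ∎

### 3.3 Proof of the Direct Part

Put $\theta=1/\alpha_m$, $\omega=\pi/(m+1)$, and
$$w_j=\frac{\sin j\omega}{2\cos\omega\,\sin(j+1)\omega},\qquad0\le j\le m-1.$$
The identity $2\cos\omega\sin j\omega=\sin(j-1)\omega+\sin(j+1)\omega$ gives
$$w_j(1-w_{j-1})=\theta,\qquad0=w_0<w_1<\dots<w_{m-1}=1.\tag{3.7}$$
In particular, $w_1=\theta$.

Let $F$ attain $e$, and write $I=J_F$. Discard the levels with $e_j=0$; if none remain, there is nothing to prove. Since $\alpha>\alpha_m$, we may reduce the remaining targets slightly and assume that $0<e_j<I(d_j)$.

By Lemma 4(ii), it suffices to construct a convex profile $C$ such that
$$C^*\ge\Lambda\ \text{ on }[0,\infty),\qquad C(d_j)\ge\theta e_j\ \text{ for all }j.\tag{3.8}$$
We take $C$ to be a maximum of lines. One line serves the highest levels, and each of the other levels gets its own.

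*Step 1: The steepest line.* For each level, let
$$\sigma_j=\max_{u<d_j}\frac{e_j-I(u)}{d_j-u},\qquad L_j(u)=e_j+\sigma_j(u-d_j).$$
The maximum exists and is positive. Indeed, the ratio is upper semicontinuous, positive at $u=0$, smaller for $u<0$ than at $0$, and negative near $d_j$. Thus $L_j\le I$ on $(-\infty,d_j]$, with equality at some point to the left of $d_j$.

Let $L$ be the steepest of these lines, with slope $\sigma$ and contact point $a$. If $d_j>a$, then $L_j(a)\le I(a)=L(a)$ and $\sigma_j\le\sigma$. Therefore
$$L(d_j)\ge e_j\qquad\text{whenever }d_j>a.\tag{3.9}$$
This covers at least the highest level. The remaining levels are $d_1<\dots<d_p\le a$, where $0\le p\le m-1$.

The point $a$ is a local minimizer of $I(u)-\sigma u$. By Lemma 2, the zero of $L$ is at least $\Lambda(\sigma)/\sigma$.

Define $\tilde I=I$ on $(-\infty,a]$ and $\tilde I=L$ on $[a,\infty)$. This is a finite profile with $\tilde I\ge L$. It inherits the conclusion of Lemma 2:

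- At points $y<a$ it coincides locally with $I$.
- At points $y>a$ only $\xi=\sigma$ can occur, and (3.2) is the bound on the zero of $L$.
- Near $a$ we have $\tilde I\le I$, with equality at $a$. If $a$ is a local minimizer for $\tilde I$, it is therefore one for $I$.

*Step 2: A monotonicity property.* Fix $0<\xi<\sigma$ and $z<\Lambda(\xi)/\xi$, and put $B(u)=\xi(u-z)$. We claim that there is $d^*>z$ such that
$$\tilde I(d^*)\le B(d^*),\qquad\psi(u):=\frac{\tilde I(u)}{u-z}\ \text{ is nondecreasing on }(d^*,\infty).\tag{3.10}$$

The function $\tilde I(u)-\xi u$ tends to $+\infty$ at both ends of the line, so it has a global minimizer $y$. By (3.2), $0\le\tilde I(y)<B(y)$. The closed set $\{\tilde I\le B\}$ is thus nonempty and bounded above, and its largest point $d^*$ exceeds $z$.

On $(d^*,\infty)$ we have $\psi>\xi$. Also, $\psi$ is increasing for large $u$, since the zero of $L$ is at least $\Lambda(\sigma)/\sigma\ge\Lambda(\xi)/\xi>z$.

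Suppose that $\psi(u_2)<\psi(u_1)$ for some $d^*<u_1<u_2$. Then $\psi$ attains its minimum over $[u_1,\infty)$ at a point $y'>u_1$, with a value $\xi'>\xi$. This point is a local minimizer of $\tilde I(u)-\xi'u$, so (3.2) gives
$$\frac{\Lambda(\xi')}{\xi'}\le z<\frac{\Lambda(\xi)}{\xi}.$$
This contradicts Lemma 1, and (3.10) follows.

*Step 3: The other lines.* For $1\le j\le p$, define
$$s_j=\inf_{u>d_j}\frac{w_j\tilde I(u)-\theta\tilde I(d_j)}{u-d_j},\qquad T_j(u)=\theta\tilde I(d_j)+s_j(u-d_j).$$
Since $w_j\ge\theta$, we have $s_j\ge0$. Letting $u\to\infty$ shows that $s_j\le w_j\sigma\le\sigma$. By construction,
$$T_j\le w_j\tilde I\qquad\text{on }[d_j,\infty).\tag{3.11}$$
Put
$$C=\max\{0,L,T_1,\dots,T_p\}.$$
This function is convex and nondecreasing. By (3.9) and the definition of $T_j$, it satisfies the second requirement in (3.8).

*Step 4: Verification.* Take $\xi,z,B,d^*$ as in Step 2. Let $i\in\{0,\dots,p\}$ be the number of levels among $d_1,\dots,d_p$ that do not exceed $d^*$. Consider the point
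$$y^*=z+w_i(d^*-z)\in[z,d^*],$$
at which $B(y^*)=w_iB(d^*)\ge0$. We show that each line defining $C$ is at most $B(y^*)$ there.

First, $L(d^*)\le\tilde I(d^*)\le B(d^*)$, and $L$ is steeper than $B$. Hence $L(y^*)\le B(y^*)$.

Next, for $j\le i$, (3.11) gives
$$T_j(y^*)\le T_j(d^*)\le w_j\tilde I(d^*)\le w_iB(d^*)=B(y^*).$$

Finally, let $j>i$, so that $d_j>d^*$. By (3.10), for $u>d_j$,
$$w_j\tilde I(u)-\theta\tilde I(d_j)\ge w_j\big[\tilde I(u)-\tilde I(d_j)\big]\ge w_j\tilde I(d_j)\,\frac{u-d_j}{d_j-z}.$$
Thus $s_j\ge w_j\tilde I(d_j)/(d_j-z)$. Moreover,
$$d_j-y^*\ge(1-w_i)(d_j-z)\ge(1-w_{j-1})(d_j-z).$$
Combining these bounds with (3.7),
$$T_j(y^*)\le\tilde I(d_j)\big[\theta-w_j(1-w_{j-1})\big]=0\le B(y^*).$$

We conclude that $C(y^*)\le B(y^*)$, and hence $C^*(\xi)\ge\xi z$. Letting $z\uparrow\Lambda(\xi)/\xi$ gives $C^*\ge\Lambda$ on $(0,\sigma)$. The inequality extends to $\sigma$ by convexity of $C^*$ and continuity of $\Lambda$. For $\xi>\sigma$ we have $C^*(\xi)=\infty$.

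It remains to check that $C(0)=0$. For $0<\xi<\sigma$, the minimum of $C(u)-\xi u$ is nonpositive, so it is attained at some $u_\xi\ge0$. These points stay bounded as $\xi\downarrow0$, because $L(u_\xi)\le C(u_\xi)\le\xi u_\xi$. Hence $C(0)\le\xi u_\xi\to0$. Therefore $C$ is a profile, $C^*(0)=0$, and (3.8) holds. ∎

### 3.4 Proof of the Converse Part

Let $0<\epsilon\le1/10$. For $1\le j\le m$, put
$$\beta_j=\epsilon^{-3j},\qquad d_j=j+\epsilon+\epsilon^2,\qquad e_j=\epsilon^2\beta_j.$$
Take any $H\ge2m\beta_m/\epsilon$. The source is binary and memoryless, with $\Pr\{X_t=1\}=e^{-H}$. The prediction alphabet is $\{1,\dots,m\}$, and
$$\rho(x,j)=j+\frac{Hx-1}{\beta_j}.\tag{3.12}$$
A larger prediction letter costs more on the typical symbol, but is much less sensitive to the rare one.

For a memoryless source, $\Lambda=\min_j\Lambda_j$, where $\Lambda_j(\xi)=\ln\mathbb Ee^{\xi\rho(X,j)}$. We have $\Lambda_j(\beta_j)=j\beta_j-1+\ln(2-e^{-H})<j\beta_j$, so convexity gives
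$$\Lambda(\xi)\le\Lambda_j(\xi)\le j\xi\qquad\text{for }0\le\xi\le\beta_j.\tag{3.13}$$

For lower bounds, note that $\rho(x,i)\ge i-\epsilon^2$. Let $\zeta_j=(1+\epsilon)\beta_j$ for $1\le j<m$. If $i\le j$, the symbol $x=1$ alone gives
$$\Lambda_i(\zeta_j)\ge H(\zeta_j/\beta_i-1)\ge\epsilon H\ge m\zeta_j.$$
Consequently,
$$\Lambda(\xi)\ge(1-\epsilon^2)\xi\ \ (\xi\ge0),\qquad\Lambda(\zeta_j)\ge(j+1-\epsilon^2)\zeta_j\ \ (1\le j<m).\tag{3.14}$$

*The vector $e$ is attained.* Put $\gamma_j=\epsilon\beta_j/(1+\epsilon)$ and $c_j=j+1+\epsilon$. Let $I$ be the continuous, piecewise linear profile defined as follows:

- $I=0$ on $(-\infty,1]$, and $I(u)=\gamma_1(u-1)$ on $[1,c_1]$.
- $I(u)=\gamma_j(u-j)$ on $[d_j,c_j]$ for $1<j<m$, and on $[d_m,\infty)$ for $j=m$.
- $I$ is linear on each interval $[c_j,d_{j+1}]$, $1\le j<m$.

Then $I(d_j)=e_j$ and $I(c_j)=\epsilon\beta_j$. The interval $[c_j,d_{j+1}]$ has length $\epsilon^2$, and the slope on it is $(1-\epsilon^2)\beta_{j+1}>\gamma_{j+1}$. The corners at $d_2,\dots,d_m$ are therefore concave, and have no lower slopes.

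The lower slope $0$ occurs only where $I=0$. By (3.13), admissibility follows if every line corresponding to a positive lower slope has, for some $j$, slope at most $\beta_j$ and zero at least $j$.

This is clear at the corner $u=1$ and on the segments of slope $\gamma_j$. At the corner $c_j$, the line of slope $\xi$ has its zero at $c_j-\epsilon\beta_j/\xi$. This zero is at least $j$ when $\gamma_j\le\xi\le\beta_j$, and at least $j+1$ when $\beta_j\le\xi\le(1-\epsilon^2)\beta_{j+1}$. The last case includes the steep segment itself.

Hence $I$ is admissible, and Lemma 4(i) gives a predictor attaining $e$.

*Sublinear memory does not attain $e/\alpha$.* Fix $0<\alpha<\alpha_m$. Suppose that, for arbitrarily small $\epsilon$ and some permitted $H$, a predictor with sublinear memory attains $e/\alpha$. Lemma 3 gives a convex profile $C$ with $C^*\ge\Lambda$ and $C(d_j)\ge e_j/\alpha$.

By the first bound in (3.14), $C$ vanishes at $y_0=1-\epsilon^2$. For $1\le j<m$, let $y_j$ maximize $\zeta_ju-C(u)$. The second bound in (3.14) gives
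$$0\le C(y_j)\le\zeta_j\,(y_j-j-1+\epsilon^2).\tag{3.15}$$

For small $\epsilon$, we must have $y_j<d_{j+1}$. Otherwise, convexity and $C(0)=0$ would imply
$$2\beta_j\ge\frac{C(y_j)}{y_j}\ge\frac{C(d_{j+1})}{d_{j+1}}\ge\frac{\beta_j}{\alpha(m+1)\epsilon}.$$
We may therefore write
$$y_j=j+1-\epsilon^2+\epsilon v_j,\qquad v_0=0,\quad0\le v_j\le1+2\epsilon,$$
and (3.15) becomes $C(y_j)\le(1+\epsilon)\epsilon\beta_jv_j$.

For $1\le j<m$ we have $y_{j-1}<d_j<y_j$, so convexity yields
$$\frac{\epsilon^2\beta_j}{\alpha}\le C(d_j)\le C(y_{j-1})+\frac{d_j-y_{j-1}}{y_j-y_{j-1}}\,C(y_j).$$
Here $C(y_{j-1})=O(\epsilon^4\beta_j)$, $d_j-y_{j-1}=\epsilon(1+2\epsilon-v_{j-1})$, and $y_j-y_{j-1}=1+O(\epsilon)$, with absolute constants. Dividing by $\epsilon^2\beta_j$,
$$1/\alpha\le v_j(1-v_{j-1})+O(\epsilon).$$

Let $\epsilon\to0$ along a subsequence on which all the $v_j$ converge. The limits lie in $[0,1]$ and satisfy
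$$v_0=0,\qquad v_j(1-v_{j-1})\ge1/\alpha>\theta\quad(1\le j<m).$$
Comparison with (3.7) gives $v_j>w_j$ for $1\le j<m$, by induction. In particular, $v_{m-1}>1$, a contradiction. ∎

The last argument used the predictor only through Lemma 3, so it also applies to horizon-dependent predictors with sublinear memory.

### 3.5 Fixed Memory Size and Known Horizon

Theorem 1 allows the memory size to depend on the problem, and it concerns predictors that do not know the horizon. Both features are needed for any constant factor to exist.

**Theorem 2.** *Let $\alpha>0$. Each of the following occurs for some binary memoryless source, some loss function with $|\hat{\mathcal X}|=2$, some pair of levels, and some vector $e'$.*

*(i) For a prescribed $k$, a finite-memory predictor attains $e'$, but no predictor of memory size $k$ attains $e'/\alpha$.*

*(ii) A horizon-dependent predictor attains $e'$, but no horizon-dependent predictor with sublinear memory attains $e'/\alpha$.*

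*Proof.* Use the example (3.12) with $m=2$.

(i) Take $H$ so large that $ke^{-H}<1/8$ and $3\beta_1/H<1/(2k+2)$. By Theorem 1(i), a finite-memory predictor attains $e'=e/2$.

Let $G$ have memory size $k$ and $J_G(d_1)>0$. Let $A_n$ be the set of times $t\le n$ at which $G$ predicts $1$ on the all-zero window. We claim that $|A_n|\ge n/2$ for all large $n$. With probability tending to one, fewer than $n/8$ windows contain a one. If the claim failed along a subsequence, the letter $2$ would then be used at least $3n/8$ times. This would give $S_n/n\ge1-\epsilon^2+3/8>d_1$, and hence $J_G(d_1)=0$.

For large $n$, choose $N=\lceil3n\beta_1/H\rceil$ elements of $A_n$ at mutual distances greater than $k$. Consider the string $x_{1-k}^n$ with ones exactly at these positions. Its loss is at least $NH/\beta_1\ge3n>nd_2$, and its probability is at least $e^{-HN}(1-e^{-H})^{n+k}$. Thus
$$J_G(d_2)\le3\beta_1+1\le4\epsilon e_2.$$
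Taking $\epsilon<1/(8\alpha)$ proves (i).

(ii) Given $n$, predict $1$ until the first time $t$ with $S_t-t\ge n\epsilon/2$, and predict $2$ afterwards. By (3.13), $e^{\beta_j(S_t-jt)}$ is a supermartingale while the letter $j$ is in use.

The event $S_n\ge n(1+\epsilon)$ requires a switch. By the maximal inequality, a switch has probability at most $e^{-n\beta_1\epsilon/2}$.

The event $S_n\ge n(2+\epsilon)$ requires $S_t-2t$ to increase by at least $n\epsilon/2-d_{\max}$ after the switch. This has probability at most $e^{-\beta_2(n\epsilon/2-d_{\max})}$.

Hence $e'=e/(2\epsilon)$ is attained. By Section 3.4, sublinear memory does not attain $2e$ when $\epsilon$ is small. Taking also $\epsilon<1/(4\alpha)$ proves (ii). ∎

*Remark 1.* The predictor that wins in Theorem 1(ii) stores only the time, the accumulated loss and its current prediction letter. Its advantage comes from one running sum, which no window of length $o(t)$ can replace.

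*Remark 2.* The constants in Theorem 1 are worst-case values over sources and loss functions, and the extremal examples use losses on widely separated scales. We do not know the best constant for Hamming loss, or for a prediction alphabet whose size stays fixed as $m\to\infty$.
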